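# Stream Aggregation Through Telescoped Priorities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Priority-Based Aggregation gives unbiased estimates of the key aggregates of a stream of positive items from a summary of $m$ keys, but it has no variance guarantee. This paper introduces a single-pass algorithm, Telescoped Priority Aggregation (TPA), that accepts items of either sign. Its summary has at most $m$ keys and is exactly unbiased. On every stream, its total variance is within a factor $1+\varepsilon$ of that of the best unbiased $m$-key summary formed offline from the true aggregates. For a domain of $n$ keys, TPA maintains $O((m+1/\varepsilon)\log n+m/\sqrt\varepsilon)$ counters. We prove that this storage is optimal up to a constant factor among all single-pass algorithms when $\varepsilon\ge1/m$ and $m/\varepsilon\le\sqrt n$. For positive items, we show that a reservoir of $O(m/\sqrt\varepsilon)$ keys achieves the same accuracy, and that the dependence on $\varepsilon$ is again necessary.

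**Keywords:** Priority Sampling; Aggregation; Subset Sums; Turnstile Streams

## 1 Introduction

### 1.1 Motivation

A stream presents items $(k_t,x_t)$, each with a key $k_t\in[n]$ and a size $x_t$. The aggregate of key $k$ is $X_k=\sum_{t:k_t=k}x_t$. An *unbiased summary of size $m$* is a random vector $\hat X$ with at most $m$ nonzero entries and $\mathbb E\hat X=X$. Such a summary answers sum queries over subpopulations chosen after the stream has passed. Unbiasedness allows errors to average out when many estimates are added.

Duffield, Xu, Xia, Ahmed and Yu [12] proposed Priority-Based Aggregation (PBA). Their main theorem is that PBA yields an unbiased summary of size $m$ when all sizes are positive. Two requirements lie beyond that theorem.

- *Guaranteed Accuracy.* The natural benchmark is $V_m(X)$, the least total variance $\sum_k\operatorname{Var}\hat X_k$ of any unbiased summary of size $m$, including summaries designed with full knowledge of $X$.
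- *Signed Sizes.* Refunds, corrections and differences between measurement periods produce negative items. Accuracy should then depend on the net aggregates, however much weight has cancelled.

Following [12], we distinguish the *final storage* of the summary from the *working storage* maintained during the stream. We fix the final storage at $m$ keys and ask how much working storage is needed to come within a factor $1+\varepsilon$ of $V_m(X)$.

### 1.2 Contribution and Summary of Results

Throughout, $n\ge2$, $0<\varepsilon\le1$, and the stream is fixed independently of the algorithm's random choices.

*Estimation Accuracy.* For every signed stream, TPA returns a summary of size $m$ with
$$\mathbb E\hat X=X,\qquad \sum_k\operatorname{Var}\hat X_k\le(1+\varepsilon)V_m(X). \tag{1}$$
These are Theorems 1 and 2. Neither statement has an additive error or excludes a failure event, and the benchmark has the same size $m$ as the output. To our knowledge, (1) was not previously known for any single-pass algorithm with sublinear storage.

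*Optimal Working Storage.* TPA is a linear sketch with $O((m+1/\varepsilon)\log n+m/\sqrt\varepsilon)$ counters. For polynomially bounded integer aggregates, with $\varepsilon\ge 1/m$ and $m/\varepsilon\le\sqrt n$, we prove a matching lower bound (Theorem 4). The storage needed for (1) is then
$$\Theta\big(m(\log n+\varepsilon^{-1/2})\log n\big)\ \text{bits}.$$
For smaller $\varepsilon$, the bounds differ by a factor $O(\log n)$ in the $1/\varepsilon$ term. Both bounds treat fully random hash functions as free.

*Positive Sizes.* For positive items, $O(m/\sqrt\varepsilon)$ reservoir entries suffice for (1), under arbitrary merges (Theorem 3). Here the algorithm is an existing one and the guarantee is new.

Section 2 reviews related work. Section 3 describes TPA and states its statistical properties. Section 4 treats positive sizes. Section 5 gives costs and lower bounds, and Section 6 concludes. The proofs are collected in Section 7.

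## 2 Related Work

For unique keys, Priority Sampling [11] is variance optimal up to one extra sample [25], and VarOpt [8] attains $V_m(X)$ exactly. For repeated keys with positive sizes, unbiased methods include Sample and Hold and its adaptive forms [13, 5], PBA [12], and Unbiased Space Saving [27].

The closest work for positive sizes is by Cohen, Duffield, Kaplan, Lund and Thorup [7]. They alternate aggregation with VarOpt sampling, and prove that exact variance optimality is unattainable for unaggregated data in their framework. Section 4 analyzes their scheme with a working reservoir larger than the final one. Sample and Hold was extended to negative items in [6], but aggregates are kept nonnegative and accuracy depends on the history of the stream.

For general signed streams, $\ell_p$ samplers scale each key randomly and recover the large scaled values from a sketch [1, 18, 15]. The closest of these to our work is WORp, by Cohen, Pagh and Woodruff [9], which samples without replacement. With two passes it obtains an exact order sample with high probability. With one pass it substitutes approximate aggregates into the inverse-probability estimator, which introduces bias. The distributional error of such samplers cannot be removed in sublinear space [16]. TPA avoids this obstacle because it neither prescribes nor computes its inclusion probabilities.

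We use the random scaling of [1] and three known sketches: deterministic sparse recovery [2], Cauchy norm estimation [14], and CountSketch [4] with the median-of-three bound of [20]. Removing bias by sampling one term of a telescoping sum is the method of McLeish [22] and Rhee and Glynn [24]. A related recursion over sampling levels appears in [3]. Our contribution to this method is to make the sum telescope exactly within one noisy table shared by all keys and levels, and to bound the resulting covariances.

The scaling $m/\sqrt\varepsilon$ also arises in $(1+\varepsilon)$-approximate $\ell_1$ sparse recovery [23], where the output may be biased. Our lower bounds use geometrically weighted blocks as in [10, 19] and the majority encoding of [17].

## 3 Telescoped Priority Aggregation

### 3.1 Preliminaries on Variance Optimal Sampling

For $y\in\mathbb R^n$, define the threshold
$$\tau_m(y)=\max\Big\{t\ge0:\sum_k\min\{|y_k|,t\}\ge mt\Big\}.$$
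Every set $I$ of fewer than $m$ keys satisfies
$$(m-|I|)\,\tau_m(y)\le\sum_{k\notin I}|y_k|. \tag{2}$$

The VarOpt sampler $\mathcal S_m$ leaves $y$ unchanged if it has at most $m$ nonzero entries. Otherwise it selects exactly $m$ keys, with probabilities $p_k=\min\{1,|y_k|/\tau_m(y)\}$ and pairwise nonpositively correlated inclusions [8]. A selected key receives the value $y_k/p_k$, and the other keys receive zero. Thus $\mathcal S_m$ is unbiased and preserves $\|y\|_1$.

With the convention $0/0=0$, let
$$F_m(y)=\min\Big\{\sum_k y_k^2/q_k:\ q\in[0,1]^n,\ \sum_kq_k\le m\Big\}.$$
For $\tau=\tau_m(y)>0$, the value $p_k$ minimizes $y_k^2/q+\tau^2q$ over $q\in[0,1]$, and $\sum_kp_k=m$. Hence $\mathbb E\|\mathcal S_m(y)\|_2^2=F_m(y)$, which is also immediate when $\tau=0$. By Cauchy–Schwarz, any unbiased summary has $\mathbb E\hat X_k^2\ge X_k^2/\mathbb P[\hat X_k\ne0]$. It follows that
$$V_m(X)=F_m(X)-\|X\|_2^2=\sum_k|X_k|\,(\tau_m(X)-|X_k|)_+. \tag{3}$$

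### 3.2 Algorithm Description

For sufficiently large absolute constants $C$ and $C'$, set
$$w=\lceil C(m+1/\varepsilon)\rceil,\quad W=w+\lceil Cm/\sqrt\varepsilon\rceil,\quad d=2\lceil C'\log_2 n\rceil,\quad \Lambda=\lceil\log_2n\rceil.$$
If $w>n$, we store $X$ exactly and return $\mathcal S_m(X)$. Assume from now on that $w\le n$.

TPA maintains four linear sketches. Random choices are independent unless stated otherwise.

**(a) Recovery sketch.** This is $\Phi X$, where $\Phi$ is a fixed binary matrix with $O(m\log n)$ rows and $O(\log n)$ ones per column. By [2, Theorem 3 and Proposition 6], with expansion parameter $1/10$, we can choose $\Phi$ with the following property. For every $X$, any $X^\circ$ of least $\ell_1$ norm subject to $\Phi X^\circ=\Phi X$ satisfies
$$\|X-X^\circ\|_1\le4\min_{|I|\le2m}\sum_{k\notin I}|X_k|. \tag{4}$$

**(b) Norm sketch.** This has $2d+1$ rows of standard Cauchy coefficients. A coefficient is replaced by zero if its magnitude exceeds $100n$, and is otherwise rounded to the nearest multiple of $1/5$.

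**(c) Main table.** This has $3d$ rows of $w$ cells. Each key has a random *level* $\lambda=\lambda_k\in\{0,\dots,\Lambda\}$, with probabilities $\pi_\ell=2^{-\ell-1}$ for $\ell<\Lambda$ and $\pi_\Lambda=2^{-\Lambda}$. The key has six *probes*, with multipliers
$$(s_1,\dots,s_6)=(1,\ 1,\ 2^\lambda,\ 2^{\lambda-1},\ 2^\lambda,\ 0).$$
In each row, the probes receive a uniformly random ordered tuple of six distinct cells, and six independent random signs. An item $(k,x)$ adds $s_ax$, times the corresponding sign, to each cell of probe $a$ of key $k$.

**(d) Fine table.** This has three rows of $W$ cells and is updated in the same way. Each key has one probe here, numbered $0$, with $s_0=1$.

Let $\omega_k$ denote the level, cells and signs of key $k$. A query is processed as follows.

1. Compute $X^\circ$, breaking ties deterministically. By linearity, convert (b), (c) and (d) into sketches of the residual $v=X-X^\circ$. Let $\hat\nu$ be twice the median magnitude of the entries of (b), and put $\eta=700\hat\nu/w$.

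2. For a key $k$ and a probe $a$, multiply the contents of the probe's cells by its signs. The result is $s_av_k\mathbf 1+c_a$, where the *noise vector* $c_a$ is due to the other keys. Let $\operatorname{mid}$ denote the mean of the middle third of a vector's sorted entries. Applying $\operatorname{mid}$ and adding $s_aX_k^\circ$ gives the reading
$$z_a=s_aX_k+\operatorname{mid}(c_a).$$

3. The vector $c_6$ is observed directly, because $s_6=0$. Let $\theta$ be the greater of $\eta$ and the $(d/2+1)$st largest magnitude in $c_6$. Define
$$g(z)=\min\{1,(|z|/\theta-3)_+\},$$
taking $g(z)=\mathbf 1[z\ne0]$ if $\theta=0$. Put $g_{-1}\equiv0$, $g_\Lambda\equiv1$, and $g_\ell=g$ for $0\le\ell<\Lambda$.

4. Let $U$ be the point of $[z_2-\theta,z_2+\theta]$ nearest to $z_0$. Let $G=g_\lambda(z_3)-g_{\lambda-1}(z_4)$, and set
$$Y_k=g(z_1)\,U+(1-g(z_1))\,\frac{G\,z_5}{2^\lambda\pi_\lambda}. \tag{5}$$

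5. After performing steps 2–4 for every key, return $\hat X=\mathcal S_m(Y)$.

The first term of (5) estimates large aggregates directly. The second samples a small aggregate when its priority $2^\lambda|X_k|$ is near the threshold. Noise makes the probability of this event unknown. However, probes 3 and 4 see identically distributed noise, so the unknown quantities cancel between adjacent levels.

### 3.3 Unbiased Estimation and Variance

**Theorem 1.** *For every $X\in\mathbb R^n$ and every key $k$,*
$$\mathbb E[Y_k\mid\eta,(\omega_j)_{j\ne k}]=X_k.$$
*Hence $\hat X$ is an unbiased summary of size $m$.*

**Theorem 2.** *For every $X\in\mathbb R^n$,*
$$\sum_k\operatorname{Var}\hat X_k\le(1+\varepsilon)V_m(X).$$

The state of TPA depends on the stream only through $X$. Both theorems therefore apply at any fixed point in the stream, and after adding sketches of different streams built with the same randomness.

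## 4 Optimization for Positive Sizes

For positive sizes, the sketches can be replaced by the scheme of [7] with a working reservoir of $M$ keys. A single item is its own summary. Independent summaries $Y'$ and $Y''$ of disjoint sets of items, which may share keys, are merged into $\mathcal S_M(Y'+Y'')$. Merges follow any fixed tree, and a stream is the case in which one item is merged at a time. From the last working summary $Y$, we return $\hat X=\mathcal S_m(Y)$.

**Theorem 3.** *Suppose all sizes are positive and $M\ge4m$. Then $\hat X$ is an unbiased summary of size $m$, its entries always sum to $\sum_kX_k$, and*
$$\sum_k\operatorname{Var}\hat X_k\le\Big(1+\frac{2m^2+5m}{(M-2m)^2}\Big)V_m(X).$$

Thus $M=2m+\lceil m\sqrt{7/\varepsilon}\rceil$ gives (1).

The bound extends to subpopulations. For any unbiased summary, the variance of a subset sum, averaged over all subsets of $s$ keys, equals [26]
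$$\frac{s(n-s)}{n(n-1)}\sum_k\operatorname{Var}\hat X_k+\frac{s(s-1)}{n(n-1)}\operatorname{Var}\sum_k\hat X_k.$$
The second term vanishes in Theorem 3. The summary is therefore within the same factor of optimal for every $s$ simultaneously.

## 5 Computational and Storage Costs

### 5.1 Costs of TPA

Working storage means the state kept between items. We do not charge for the random hash values, the fixed matrix $\Phi$, or scratch space used during a query.

**An update changes $O(\log n)$ counters.** This cost does not depend on $m$ or $\varepsilon$.

**Working storage is $O((m+1/\varepsilon)\log n+m/\sqrt\varepsilon)$ counters.** All coefficients are multiples of $1/10$ of magnitude $O(n)$. For integer aggregates bounded by a polynomial in $n$, each counter takes $O(\log n)$ bits.

**Retrieval takes time polynomial in $n$.** It solves a linear program and enumerates the keys. This is much slower than retrieval from PBA or from the reservoir of Section 4.

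### 5.2 Lower Bounds

The following bounds apply to arbitrary algorithms, linear or not, with free access to a random string and unlimited computation at query time.

**Theorem 4.** *Let $n$ be sufficiently large and $m/\varepsilon\le\sqrt n$. Consider streams with integer sizes whose aggregates stay at most $n^2$ in magnitude.*

*(i) A single-pass algorithm whose summary of size $m$ satisfies (1) on all such streams needs*
$$\Omega\big((m\log n+m/\sqrt\varepsilon+1/\varepsilon)\log n\big)$$
*bits of working storage.*

*(ii) If $m\ge2$ and $\varepsilon\le1/100$, then $\Omega(m/\sqrt\varepsilon)$ bits are needed even when all sizes are positive.*

Part (i) matches the storage of TPA whenever $\varepsilon\ge1/m$. Part (ii) matches Theorem 3 up to the size of one reservoir entry.

## 6 Conclusions

Exact unbiasedness and a fixed summary size are compatible with arbitrary deletions and with variance arbitrarily close to the offline optimum. For $\varepsilon\ge1/m$ and large key domains, the necessary and sufficient working storage is $\Theta(\log n+\varepsilon^{-1/2})$ words per output key.

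We have not optimized the constants of TPA or evaluated it experimentally. It remains open to close the logarithmic gap for very small $\varepsilon$, to speed up retrieval, and to retain exact unbiasedness in the same storage with short hash seeds.

## 7 Proofs of the Theorems

Write $\tau=\tau_m(X)$ and define
$$H=\{k:|X_k|>\tau/2\},\qquad h=|H|,\qquad J=[n]\setminus H,\qquad L=\sum_{k\in J}|X_k|.$$
We always have $h<2m$. Indeed, if $\tau=0$ then $X$ has fewer than $m$ nonzero entries, and otherwise the probabilities $p_k$ of $X$ exceed $1/2$ on $H$.

When $L>0$, put $\mu=L/\tau=\sum_{k\in J}p_k$. From $\sum_kp_k=m$ and (3),
$$h/2+\mu\le m,\qquad V_m(X)\ge L\tau/2=L^2/(2\mu). \tag{6}$$

Both variance bounds rest on the following lemma.

**Lemma 5.** *Suppose $L>0$, and let $Y$ have mean $X$ and finite variances. Put*
$$R=\sum_{k\in J}|Y_k|,\qquad Y^*=\max_{k\in J}|Y_k|,\qquad Q=R\max\{R,\mu Y^*\}.$$
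*Then*
$$\frac{\mathbb E\|\mathcal S_m(Y)-X\|_2^2}{V_m(X)}\le1+\frac{4\mu\sum_{k\in H}\operatorname{Var}Y_k+2(\mathbb EQ-L^2)}{L^2}.$$

*Proof.* In the definition of $F_m(Y)$, take $q_k=p_k$ on $H$. On $J$, take $q_k=\mu|Y_k|/\max\{R,\mu Y^*\}$, or $q_k=0$ if $R=0$. This choice is feasible, so
$$F_m(Y)\le\sum_{k\in H}Y_k^2/p_k+Q/\mu.$$
Also $F_m(X)=\sum_{k\in H}X_k^2/p_k+L^2/\mu$. Since $p_k>1/2$ on $H$,
$$\mathbb E\|\mathcal S_m(Y)-X\|_2^2-V_m(X)=\mathbb EF_m(Y)-F_m(X)\le2\sum_{k\in H}\operatorname{Var}Y_k+\frac{\mathbb EQ-L^2}{\mu}.$$
The right side is nonnegative because $\mathbb EQ\ge(\mathbb ER)^2\ge L^2$. Divide by $V_m(X)$ and apply (6). ∎

### Proof of Theorem 1

Fix $\eta$ and $(\omega_j)_{j\ne k}$. The noise vectors $c_0,\dots,c_6$ of key $k$ now depend only on its cells and signs, so they are independent of its level $\lambda$. Their joint distribution is unchanged by negating any one of them, or by exchanging $c_3$ and $c_4$.

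Condition further on $c_1$ and $c_6$. This fixes $\theta$, the function $g$, and $g(z_1)$. The symmetries among the remaining vectors persist.

The error $U-X_k$ changes sign when $c_0$ and $c_2$ are both negated, so $\mathbb EU=X_k$. Negating $c_5$ leaves $G$ and $\lambda$ unchanged, so
$$\mathbb E\frac{Gz_5}{2^\lambda\pi_\lambda}=X_k\,\mathbb E\frac G{\pi_\lambda}.$$
Let $\alpha_\ell=\mathbb E\,g_\ell(2^\ell X_k+\operatorname{mid}(c_3))$. Since $c_4$ has the same distribution as $c_3$,
$$\mathbb E\frac G{\pi_\lambda}=\sum_{\ell=0}^\Lambda(\alpha_\ell-\alpha_{\ell-1})=\alpha_\Lambda-\alpha_{-1}=1.$$
Thus (5) is a fixed convex combination of two unbiased estimates. The last assertion follows because $\mathcal S_m$ is unbiased. ∎

### Proof of Theorem 2

Let $\nu=\|v\|_1$. Taking $I=H$ in (4) gives $\nu\le4L$. If $\nu=0$, all noise vanishes, $\theta=0$, and (5) gives $Y=X$. We may therefore assume $\nu>0$, and hence $L>0$. The implied constants below do not depend on $C$.

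For $j\ne k$, let $Y_k^j$ be the value of (5) when the contributions of key $j$ are removed from the noise vectors of key $k$, with $\theta$ recomputed and $\eta$ unchanged. Put $Y_k^k=Y_k$. We call the $Y_k^j$ the *versions* of $Y_k$, and write
$$D_k^j=Y_k^j-X_k,\qquad D_k=Y_k-X_k.$$
The proof of Theorem 1 applies to every version. For $j\ne k$, the version $Y_k^j$ does not depend on $\omega_j$.

Every noise entry has magnitude at most $2^\Lambda\nu\le2n\nu$, and $\hat\nu\le200n\nu$. Hence $\theta$ and $|U-X_k|$ are $O(nL)$. The second term of (5) is present only if $|z_1|\le4\theta$, and then $|X_k|=O(nL)$. So, in every outcome,
$$|D_k^j|=O(n^2L). \tag{7}$$

**(i) Bounding the noise.** Before truncation and rounding, a row of the norm sketch of $v$ is $\nu$ times a standard Cauchy variable. Truncation affects the row with probability below $0.01$, and rounding moves it by at most $\nu/10$. A standard Cauchy variable has magnitude below $0.6$ with probability less than $0.35$, and magnitude above $1.9$ with probability less than $0.35$. By Hoeffding's inequality, the event
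$$\mathcal E_0=\{\nu\le\hat\nu\le4\nu\}$$
has probability $1-e^{-\Omega(d)}$. On $\mathcal E_0$, for large $C$,
$$700\nu/w\le\eta\le11200L/w,\qquad 27\eta\le L/(4m)\le\tau/4. \tag{8}$$

Let $b_i=2^{\lambda_i}|v_i|$ and $\Gamma(t)=\sum_i\min\{1,b_i^2/t^2\}$. Since $\mathbb P[2^\lambda\ge u]\le1/u$ for all $u>0$,
$$\mathbb E\Gamma(t)=\sum_i\int_0^12u\,\mathbb P[b_i>ut]\,du\le2\nu/t.$$
On $\mathcal E_0$, let $\eta^*$ be the least of $\eta,2\eta,4\eta,\dots$ with $\Gamma(\eta^*)\le w/60$. The summands of $\Gamma(t)$ are independent and lie in $[0,1]$, so the Chernoff bound gives $\mathbb P[\Gamma(t)\ge u]\le(e\,\mathbb E\Gamma(t)/u)^u$. Given any $\eta$ allowed by $\mathcal E_0$, it follows that $\mathbb P[\eta^*>2^i\eta]\le2^{-(i+1)w/60}$ for $i\ge0$. As $w\ge300$, summation gives
$$\mathbb E\big[(\eta^*/\eta)^4\,\mathbf 1[\eta^*>\eta]\ \big|\ \eta\big]=O(2^{-w/60}). \tag{9}$$

Now condition on all levels and fix a version. For $1\le a\le6$, the entries of $c_a$ are independent copies of a variable $c$ whose distribution does not depend on $a$. Another key $i$ contributes to a given cell with probability at most $5/w$, with an independent sign and magnitude at most $b_i$. A union bound over the keys with $b_i>t$, and Chebyshev's inequality for the rest, give
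$$\mathbb P[|c|>t]\le5\Gamma(t)/w. \tag{10}$$

The Dvoretzky–Kiefer–Wolfowitz inequality [21] states that the empirical distribution function of $s$ independent samples is uniformly within $\delta$ of the true one, except with probability $2e^{-2s\delta^2}$. Take $s=3d$ and $\delta=1/12$. Except with probability $2e^{-d/24}$, the number of entries of $c_a$ with magnitude above $t$ is within $d/4$ of $3d\,\mathbb P[|c|>t]$, for all $t$ at once.

Let $\mathcal E$ be the event that $\mathcal E_0$ holds and that this approximation holds for all $6n^2$ choices of version and probe. For large $C'$, we have $\mathbb P[\mathcal E^c]\le n^{-9}$.

On $\mathcal E$, (10) shows that at most $d/2$ entries of $c_6$ exceed $\eta^*$ in magnitude, so $\theta\le\eta^*$. By the definition of $\theta$, at most $d/2$ entries of $c_6$ exceed $\theta$ in magnitude. Hence at most $d$ entries of each of $c_1,\dots,c_5$ do so. Thus, on $\mathcal E$, every version satisfies
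$$\eta\le\theta\le\eta^*,\qquad |z_a-s_aX_k|\le\theta\quad(1\le a\le5). \tag{11}$$

**(ii) Behavior of one estimate.** Call key $k$ *active* if $2^{\lambda_k}|X_k|>2\eta$ or $\lambda_k=\Lambda$. On $\mathcal E$, every version has the following properties.

- (P1) If $|X_k|\ge5\theta$, then $Y_k^j=U$ and $|D_k^j|\le|\operatorname{mid}(c_0)|$.
- (P2) $|D_k^j|\le27\theta$.
- (P3) If $\lambda_k<\Lambda$, then $|Y_k^j|=\operatorname{sgn}(X_k)Y_k^j$.
- (P4) If $k$ is inactive, then $Y_k^j=0$.

To verify them, write $t=2^\lambda|X_k|$. The interval defining $U$ contains $X_k$, so $|U-X_k|\le\min\{2\theta,|\operatorname{mid}(c_0)|\}$. If $|X_k|\ge5\theta$, then $g(z_1)=1$. This proves (P1), and also (P2) in that case.

Suppose $|X_k|<5\theta$. If $t\ge10\theta$, then $\lambda\ge1$ and both terms of $G$ equal $1$, so $G=0$. Otherwise $|z_5|\le11\theta$. Since $|G|\le1$ and $2^\lambda\pi_\lambda\ge1/2$, the fraction in (5) has magnitude at most $22\theta$. This proves (P2).

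For (P3), if $g(z_1)>0$ then $|X_k|>2\theta$, so $U$ has the sign of $X_k$. If $g_{\lambda-1}(z_4)>0$, then $t>4\theta$ and $|z_3|\ge t-\theta\ge t/2+\theta\ge|z_4|$. Hence $G\ge0$ in all cases. Finally, $G>0$ requires $t>2\theta$, and then $z_5$ has the sign of $X_k$.

For (P4), an inactive key has $|z_1|,|z_3|,|z_4|\le3\theta$, so $g(z_1)=G=0$.

**(iii) The exceptional event.** Let $N$ be the number of active keys in $J$. Given $\eta$ allowed by $\mathcal E_0$, it is a sum of independent indicators with mean at most $L/(2\eta)+1$. Since $\eta=O(L)$,
$$\mathbb E[(N+1)^i\mid\eta]=O((L/\eta)^i),\qquad 1\le i\le4. \tag{12}$$

Define $\Psi=L+\eta^*(N+1)$ on $\mathcal E$, and $\Psi=n^3L$ elsewhere. By (P2), (P4) and (7),
$$\max_k|D_k|+\sum_{k\in J}\max_j|D_k^j|=O(\Psi). \tag{13}$$
Let $\mathcal G=\mathcal E\cap\{\eta^*=\eta\}$. On $\mathcal E$ we have $\Psi\le(\eta^*/\eta)(L+\eta(N+1))$. Cauchy–Schwarz, (9), (12) and $w\le n$ therefore give
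$$\mathbb E[\Psi^2;\mathcal G^c]\le n^{-3}L^2+O(2^{-w/120}L^2)=O(L^2/w^3). \tag{14}$$
On $\mathcal G$, every version has $\theta=\eta$.

**(iv) Keys in $H$.** We use the median-of-three bound of [20]. The entries of $c_0$ are independent, each with expected magnitude at most $\nu/W$. Their squared median is at most the sum of the three pairwise products of magnitudes. Hence $\mathbb E\operatorname{mid}(c_0)^2\le3\nu^2/W^2$.

By (8), (P1) applies on $\mathcal G$ to every $k\in H$. With (13) and (14), this gives
$$\operatorname{Var}Y_k=O(L^2/W^2+L^2/w^3),\qquad k\in H. \tag{15}$$

**(v) Covariances in $J$.** Let $S=\sum_{k\in J}\operatorname{sgn}(X_k)D_k$, which has mean zero. We claim that
$$\mathbb ES^2=O(L^2/w). \tag{16}$$
On $\mathcal G$, an inactive key has $D_k^2=X_k^2\le2\eta|X_k|$, and an active key has $D_k^2\le(27\eta)^2$. By (8) and (12)–(14), the diagonal terms of $\mathbb ES^2$ sum to $O(L^2/w)$.

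For $j\ne k$, both $D_k$ and $D_k^j$ have mean zero when averaged over $\omega_k$ alone, while $D_j^k$ does not depend on $\omega_k$. The same holds with $j$ and $k$ exchanged. Therefore
$$\mathbb E[D_kD_j]=\mathbb E[(D_k-D_k^j)(D_j-D_j^k)]. \tag{17}$$

Let $\kappa=\kappa_{kj}$ be the fraction of main rows in which $k$ and $j$ share a cell, plus $1$ if they share a cell of the fine table. It is independent of $\eta$ and the levels, and
$$\mathbb E\kappa^2\le2\,\mathbb E\kappa\le2(36/w+3/W)=O(1/w).$$
We show that on $\mathcal G$,
$$|D_k-D_k^j|=O(\eta\kappa)\,\mathbf 1[k\text{ is active}]. \tag{18}$$
For inactive $k$ this is (P4). If the keys share a fine cell, it follows from (P2).

In the remaining case, $z_0$ is the same in both versions, and each of $c_1,\dots,c_5$ changes in at most $3d\kappa$ entries. In either version, each of these vectors has at most $d$ entries outside $[-\eta,\eta]$. Clipping to that interval therefore leaves $\operatorname{mid}$ unchanged. Sorting does not increase $\ell_1$ distance, so each reading changes by at most $2\eta\cdot3d\kappa/d=6\eta\kappa$. The same bound holds for $U$.

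This proves (18) when $|X_k|\ge5\eta$. Otherwise $|U|\le7\eta$, and by part (ii) either $G=0$ in both versions or $|z_5|\le11\eta$ in both. Since $g$ takes values in $[0,1]$ and is $(1/\eta)$-Lipschitz, each product in (5) changes by $O(\eta\kappa)$. This completes the proof of (18).

Now sum the magnitudes of (17) over distinct $k,j\in J$. By (18) and (12), the contribution of $\mathcal G$ is
$$O\big(\mathbb E[\eta^2N^2;\mathcal E_0]/w\big)=O(L^2/w).$$
By (13) and (14), the contribution of $\mathcal G^c$ is $O(L^2/w^3)$. This proves (16).

**(vi) The final sample.** In the notation of Lemma 5, $R-L=S+\Delta$, where
$$\Delta=\sum_{k\in J}\big(|Y_k|-\operatorname{sgn}(X_k)Y_k\big).$$
The $k$th summand lies in $[0,2|D_k|]$. On $\mathcal G$, (P2) and (P3) bound $\Delta$ by $54\eta$ times the number of keys of level $\Lambda$. That number is binomial with mean at most $1$. By (8), (13) and (14), $\mathbb E\Delta^2=O(L^2/w^2)$. Hence
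$$\mathbb E(R-L)=O(L/w),\qquad \mathbb E(R-L)^2=O(L^2/w).$$

On $\mathcal G$, (P2) and (8) give $\mu Y^*\le3L/4$. Since $3RL/4\le R^2+(R-L)^2$ for all $R$, we have $Q\le R^2+(R-L)^2$ there. On $\mathcal G^c$, we use $Q\le mR^2=O(m\Psi^2)$. As $m\le w$, it follows that $\mathbb EQ-L^2=O(L^2/w)$.

Substitute this and (15) into Lemma 5, using $\mu\le m$ and $h<2m$. The variance ratio is at most
$$1+O\big(m^2/W^2+m^2/w^3+1/w\big)=1+O(\varepsilon/C),$$
which is at most $1+\varepsilon$ for large $C$. ∎

### Proof of Theorem 3

Addition and sampling both preserve unbiasedness and the total. They also preserve nonpositive covariances between distinct keys: addition by independence, and sampling by the law of total covariance.

We claim that each working summary $Y$, with true aggregates $X$, has an associated random vector $r$ such that
$$0\le r_k\le\min\{Y_k,\tau_M(Y)\},\qquad Y_k\le X_k+r_k,\qquad \operatorname{Var}Y_k\le\mathbb Er_k^2. \tag{19}$$
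For a single item, take $r=0$.

For a sum $Y'+Y''$, take $r=r'+r''$. The variances add, and $(r_k')^2+(r_k'')^2\le r_k^2$. Also $\tau_M(Y'+Y'')\ge\tau_M(Y')+\tau_M(Y'')$, because
$$\min\{y'+y'',t'+t''\}\ge\min\{y',t'\}+\min\{y'',t''\}.$$
Thus (19) holds for the sum.

Next consider a nontrivial sampling step $\tilde Y=\mathcal S_M(Y)$ with threshold $\sigma=\tau_M(Y)$. The output has $M$ entries of size at least $\sigma$, so $\tau_M(\tilde Y)\ge\sigma$. For keys with $Y_k<\sigma$, set $\tilde r_k=\tilde Y_k\in\{0,\sigma\}$. For all other keys, and in trivial steps, both values are unchanged. Since $0\le r_k\le Y_k$, every outcome satisfies
$$\tilde Y_k^2-Y_k^2\le\tilde r_k^2-r_k^2.$$
Taking expectations preserves the variance bound in (19), and the other bounds are immediate. This proves the claim.

Now let $Y$ be the last working summary and $\sigma=\tau_M(Y)$. If $L=0$, there are fewer than $2m$ distinct keys and $Y=X$. Assume $L>0$, and use the notation of Lemma 5.

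We have $\mathbb ER=L$. Since the total is exact and the covariances are nonpositive,
$$\operatorname{Var}R=\operatorname{Var}\sum_{k\in H}Y_k\le\sum_{k\in H}\operatorname{Var}Y_k\le h\,\mathbb E\sigma^2.$$
By (2), $(M-h)\sigma\le R$. Squaring, taking expectations, and using $h\le2m-1$ and $M\ge4m$, we obtain
$$\mathbb E\sigma^2\le\frac{L^2}{(M-h)^2-h}\le\frac{L^2}{(M-2m)^2}.$$

By (6), $M-h\ge4\mu$. Hence (19) gives $\mu Y^*\le L/2+\mu\sigma\le L/2+R/4$, and so
$$Q\le\max\{R^2,\ RL/2+R^2/4\}\le R^2+(R-L)^2/4.$$
Therefore $\mathbb EQ-L^2\le\frac54h\,\mathbb E\sigma^2$. Lemma 5 bounds the variance ratio by
$$1+\frac{4\mu h+5h/2}{(M-2m)^2}.$$
Finally, (6) gives $\mu h\le m^2/2$, and $h<2m$. ∎

### Proof of Theorem 4

We give three reductions of a common form. Let $\beta=\lfloor\log_{64}n\rfloor$. An encoder holds independent uniform symbols $A_{b,i}$ from an alphabet of size $q\ge2$, for $0\le b<\beta$ and $1\le i\le u$. It represents block $b$ on its own set of keys, scaled by $64^b$, and runs the algorithm on the resulting items.

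A decoder seeking $A_{b,i}$ knows the memory state, the shared randomness, and the symbols of all higher blocks. It removes those blocks with negative items, possibly adds further items, and makes a query. We measure sizes in units of $64^b$.

Suppose the decoder's error probability, averaged over the symbols, is at most $1/4$. By the chain rule for mutual information and Fano's inequality, the number of bits in the state is at least
$$\beta u\big(\log_2q-H_2(1/4)-\tfrac14\log_2(q-1)\big)=\Omega(\beta u\log q), \tag{20}$$
where $H_2$ is the binary entropy. For large $n$, the assumption $m/\varepsilon\le\sqrt n$ ensures that each construction below uses at most $n$ keys and aggregates of magnitude at most $n^2$.

**(a) The term $m\log n$.** Take $u=m$ and $q=\lfloor n/(m\beta)\rfloor\ge n^{1/3}$. Each symbol selects one of its own $q$ keys, which receives one unit.

After the higher blocks are removed, $m\le\|X\|_1\le64m/63$ and all entries are at most $1$. Hence $F_m(X)=\|X\|_1^2/m$, and
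$$V_m(X)\le m\big((64/63)^2-1\big)<m/31.$$
The decoder chooses the largest estimate among the symbol's keys. A wrong choice entails squared error at least $1/2$ on those keys. By (1), the average error probability is at most $4/31$. Now (20) gives $\Omega(m\log^2n)$ bits.

**(b) The term $m/\sqrt\varepsilon$.** We first show that (1) forces accurate estimates of large aggregates. With $\tau=\tau_m(X)$, define the convex function
$$\varphi(z)=2\tau|z|+(|z|-\tau)_+^2=z^2+\tau^2-(\tau-|z|)_+^2.$$
We have $F_m(X)=\sum_k\varphi(X_k)-m\tau^2$. Since $\hat X$ has at most $m$ nonzero entries, $\|\hat X\|_2^2\ge\sum_k\varphi(\hat X_k)-m\tau^2$. Thus (1) implies
$$\sum_k\big(\mathbb E\varphi(\hat X_k)-\varphi(X_k)\big)\le\varepsilon V_m(X).$$
Every term is nonnegative by Jensen's inequality. If $X_k\ge2\tau$, then $(\tau-|z|)_+\le|z-X_k|/2$ for all $z$, so the $k$th term is at least $\frac34\operatorname{Var}\hat X_k$. Therefore
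$$\sum_{k:X_k\ge2\tau}\operatorname{Var}\hat X_k\le\tfrac43\varepsilon V_m(X). \tag{21}$$

Assume $m\ge2$ and $\varepsilon\le1/100$. Put $m'=\lfloor m/2\rfloor$ and $u=m'\lfloor1/(10\sqrt\varepsilon)\rfloor$. The symbols are bits, each stored as the aggregate of one key. Partition each block into groups of $m'$ keys.

After the higher blocks are removed, the total weight is at most $2u$. The decoder adds $4u$ to each key in the group of the desired bit. By (2), $\tau\le2u/m'$, so these keys have $X_k\ge2\tau$. By (3), $V_m(X)\le2u\tau\le4u^2/m'$.

The decoder subtracts $4u$ from the estimate and rounds. By (21) and Chebyshev's inequality, the error probability averaged over the group is at most
$$\tfrac{64}3\,\varepsilon\,(u/m')^2<\tfrac14.$$
Now (20) gives $\Omega((m/\sqrt\varepsilon)\log n)$ bits. With one block in place of $\beta$ blocks, no negative items occur. This proves part (ii).

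**(c) The term $1/\varepsilon$.** Assume $\varepsilon\le1/128$. Let $u$ be the largest odd integer at most $1/(128\varepsilon)$, and let $T=\lceil1/\varepsilon\rceil$. The symbols are signs. Using shared independent signs $\xi_{t,i}$, encode block $b$ as
$$y_t=\operatorname{sgn}\sum_{i=1}^uA_{b,i}\xi_{t,i},\qquad 1\le t\le T,$$
with each coordinate copied onto $m$ keys. Given the symbols, the products $y_t\xi_{t,i}$ are independent over $t$. Their mean is $\gamma A_{b,i}$, where
$$\gamma=2^{1-u}\binom{u-1}{(u-1)/2}\ge\frac1{\sqrt{2u}}.$$

After removing the higher blocks, the decoder subtracts $\xi_{t,i}$ from every copy of $y_t$, for each $t$. The lower blocks have known $\ell_1$ norm. Hence $\|X\|_1/m$ equals a known constant minus $\sum_ty_t\xi_{t,i}$, and it is at most $3T$.

Because of the copies, every entry has magnitude at most $\|X\|_1/m$, so $F_m(X)=\|X\|_1^2/m$. By sparsity and (1),
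$$\mathbb E\|\hat X\|_1^2\le m\,\mathbb E\|\hat X\|_2^2\le(1+\varepsilon)\|X\|_1^2.$$
Since $\mathbb E\|\hat X\|_1\ge\|X\|_1$, it follows that $\mathbb E(\|\hat X\|_1-\|X\|_1)^2\le\varepsilon\|X\|_1^2$.

The decoder therefore estimates $T\gamma A_{b,i}$ with root mean square error at most $3T\sqrt\varepsilon+\sqrt T\le4T\sqrt\varepsilon$. The sign of this estimate is wrong with probability at most $16\varepsilon/\gamma^2\le32\varepsilon u\le1/4$. Now (20) gives $\Omega(\varepsilon^{-1}\log n)$ bits.

In the cases excluded from (b) or (c), either $m=1$ or $\varepsilon$ is bounded below by a constant. The omitted term is then dominated by the others. Taking the largest of the bounds proves part (i). ∎
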